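# Halving the Certified Privacy Cost of PATE by Dropping a Few Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Aggregation of Teacher Ensembles (PATE) labels queries by a noisy vote of teachers that read disjoint parts of a private table. TabPATE certifies a data-dependent cost for binary labels through a private test, obtaining $(\varepsilon_{\rm test}+\varepsilon_{\rm lab},\ \delta_{\rm test}+\delta_{\rm lab}+\beta)$-differential privacy. We improve this guarantee to $(\varepsilon_{\rm lab}/2,\ \delta_{\rm lab}+\beta)$ once the number of teachers and the noise scale exceed a threshold that does not depend on the number of queries. Our mechanism, DropPATE, partitions the table secretly and discards a small random number of teachers. One added record then behaves like one added teacher, which halves the sensitivity of the vote gap. On every nonempty partitioned table that meets TabPATE's proposed cost, DropPATE releases with probability one, and each label matches the majority of all teachers at least as often as before. Its total Rényi cost tends to one quarter of TabPATE's label cost alone. We prove that this constant is optimal under concentrated privacy, and that a fixed partition permits no constant-factor gain in the high-privacy limit.

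## 1 Introduction

Tabular foundation models predict from labeled records placed in their context, and these records can be sensitive. TabPATE (Anonymous, 2027) protects them with PATE (Papernot et al., 2017; 2018). It splits the table among $K$ teachers and releases a student context labeled by their Gaussian noisy vote (GNMax).

The privacy analysis of TabPATE has two steps. It first bounds the Rényi cost of the labels by a data-dependent quantity $f_\alpha$, built from exact Bernoulli divergences. Its Theorem 6 then certifies a proposed bound $f_\alpha\le r$ by propose-test-release (PTR). Since the divergences are exact, the test appears to be the only place left to save. However, the label cost itself rests on a premise shared with earlier analyses of GNMax: a new record can reverse a teacher's vote, moving the vote gap by two.

We therefore ask: *Can a certified release cost less than the uncertified labels of TabPATE, with no loss in label accuracy?* We show that it can. If the partition is random and the number of voting teachers is secret, the teacher holding the new record can be treated as an extra teacher. The gap then moves by at most one. Hiding the number of teachers has a small cost, paid once for all queries. Table 1 summarizes the result.

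Table 1: **DropPATE certifies half of TabPATE's label cost.** The comparison uses the same queries and the same realized partition, under the conditions of Corollary 1.

| | TabPATE, Theorem 6 | DropPATE |
|---|---|---|
| $\varepsilon$ | $\varepsilon_{\rm test}+\varepsilon_{\rm lab}$ | $\varepsilon_{\rm lab}/2$ |
| $\delta$ | $\delta_{\rm test}+\delta_{\rm lab}+\beta$ | $\delta_{\rm lab}+\beta$ |
| Nonempty table with $f_\alpha\le r$ | may abort | always releases |
| Probability that label $i$ is the majority vote | $\Phi(\lvert d_i\rvert/(\sqrt2\sigma))$ | at least as large |
| Partition | any fixed map | secret and random |

Our contributions are the following:

1. We reduce adding one record to adding one teacher, for any aggregator, any number of classes and adaptive queries (Theorem 3).
2. We give a certified binary release whose total Rényi cost at order $\alpha$ is $(1/4+o(1))r$, uniformly in the vote margins and the number of queries (Theorem 1).
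3. We prove that $1/4$ is optimal, and that the constant for a fixed partition cannot fall below $1$ as $r\to0$ (Theorem 2).

## 2 Background and Related Work

**PATE.** PATE is an instance of sample-and-aggregate (Nissim et al., 2007). Papernot et al. (2018) show that one GNMax answer with noise $\sigma$ costs at most $\alpha/\sigma^2$ at Rényi order $\alpha$, and less under consensus. Chadha et al. (2024) use exact noisy-argmax divergences for auditing. Wahdany et al. (2026) and Anonymous (2027) apply PATE to tabular contexts. These analyses hold conditionally on the partition.

**Certified Accounting.** Dwork & Lei (2009) introduced PTR, which tests the distance to an unsafe input. Redberg et al. (2023) extended it to data-dependent privacy losses and certified PATE using smooth sensitivity. TabPATE follows their construction. Target charging instead pays for selected outcomes of a query stream (Cohen & Lyu, 2023; Liu et al., 2026). None of these methods changes the sensitivity of the votes. Our test is a Dwork–Lei distance test, computed from vote windows like those of TabPATE.

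**Random Partitions and Shared Noise.** The closest idea to ours is due to Lebeda (2024), who nearly halves the noise on many counting queries by adding one shared Gaussian to all of them. That noise hides a public direction. In PATE, the direction to hide is the private vote vector of the affected teacher, and a random ensemble size hides it. Jordon et al. (2019) reduce a data-dependent cost by training teachers on many partitions, whereas we use one partition and obtain a worst-case guarantee. Random partitions (Dong et al., 2025) and masked batch sizes (Feldman et al., 2026) also appear in amplification results for private training. We are not aware of an earlier statement of Theorem 3.

**Differential Privacy (DP).** Tables are finite multisets, and neighbors differ by adding or removing one record. Let $D_\lambda$ denote Rényi divergence (Mironov, 2017), and fix a largest order $\gamma>1$. We write $P\approx_{\rho,\beta}Q$ if there are distributions $P^1,P^2,Q^1,Q^2$ with

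$$P=(1-\beta)P^1+\beta P^2,\qquad Q=(1-\beta)Q^1+\beta Q^2,$$

$$\max\{D_\lambda(P^1\|Q^1),\,D_\lambda(Q^1\|P^1)\}\le\lambda\rho\quad\text{for all }1<\lambda\le\gamma .$$

We call $P^1,Q^1$ the *main parts*. A mechanism is *$(\rho,\beta)$-private* if its output laws on all neighbors are so related. This is truncated concentrated DP (Bun et al., 2018), with an approximate relaxation as in Bun & Steinke (2016). Put

$$\kappa_\lambda(\delta)=\log\Big(1-\frac1\lambda\Big)-\frac{\log\delta+\log\lambda}{\lambda-1}.$$

Balle et al. (2020) show that a Rényi bound $R$ at order $\lambda$ implies the $([R+\kappa_\lambda(\delta)]_+,\delta)$-DP inequality. Applying this to the main parts, a $(\rho,\beta)$-private mechanism is

$$\big([\gamma\rho+\kappa_\gamma(\delta)]_+,\ \delta+\beta\big)\text{-DP}.\tag{1}$$

**Setup and Notation.** A table is partitioned into $K$ *cells*. The teacher is a deterministic function of a cell and a query. It abstains on an empty cell and otherwise votes for one of $M$ classes. An *ensemble* $\mathcal E$ is a multiset of cells, and $n_i(\mathcal E)$ is its vote histogram on the $i$-th of $L$ public queries. GNMax adds independent $\mathcal N(0,\sigma^2)$ noise to the counts and returns the argmax.

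For $M=2$, let $a_{ij}\in\{-1,0,1\}$ be the vote of teacher $j$, let $d_i=\sum_{j=1}^K a_{ij}$, and put $s=\sqrt2\sigma$. GNMax returns $+1$ with probability $\Phi(d_i/s)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Let $h_\lambda(p,q)$ be the Rényi divergence between Bernoulli laws. Define $c_{\alpha,\to}(d,t)=h_\alpha(\Phi(d/s),\Phi((d+t)/s))$, and define $c_{\alpha,\leftarrow}$ by swapping the two laws. TabPATE's bound is

$$f_\alpha=\max_{j}\ \max_{o\in\{\to,\leftarrow\}}\ \sum_{i=1}^L\ \max_{t\in\mathcal A_{ij}}c_{\alpha,o}(d_i,t).\tag{2}$$

Here $\mathcal A_{ij}$ is $\{-1,0,1\}$, $\{0,-a_{ij},-2a_{ij}\}$ or $\{0,-2a_{ij}\}$ when cell $j$ holds zero, one or more records, respectively. TabPATE's Theorem 6 has $\varepsilon_{\rm lab}=[r+\kappa_\alpha(\delta_{\rm lab})]_+$. Its test passes with probability at most $\beta$ when $f_\alpha>r$.

## 3 DropPATE: PATE with a Secret Number of Teachers

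**Teachers.** DropPATE assigns records to cells at random and discards $U$ cells. To define the law of $U$, fix $\omega>0$ and $\beta\in(0,1)$, and set

$$u=\big\lceil 2+2\omega\,\Phi^{-1}(1-\beta/2)\big\rceil .$$

We require $u\le K$. Let $\nu$ be the law of $\lfloor X\rfloor$, where $X$ is $\mathcal N(u/2,\omega^2)$ conditioned on $[0,u)$. We draw $U\sim\nu$, so $0\le U\le u-1$.

**Tighter accounting.** It will suffice to charge each query for one added vote. Let $P_n$ be the law of GNMax with noise $\tilde\sigma$ on $n\in\mathbb Z^M$. A *charge* is a function $g\ge0$ such that

$$P_n\approx_{g(n),0}P_{n'}\quad\text{whenever }\|n-n'\|_1\le1 .$$

**Certified release.** For a public budget $\rho$, define

$$G_k(\mathcal E)=\sum_{i=1}^L\ \max_{\|n-n_i(\mathcal E)\|_1\le k}g(n),\qquad \tau(\mathcal E)=\big|\{k\in\{0,\dots,u-1\}:G_k(\mathcal E)\le\rho\}\big| .$$

Thus $\tau$ is a capped distance to histograms whose total charge exceeds the budget.

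**Algorithm 1** DropPATE

1. Assign each record, and each copy of a repeated record, to an independent uniform cell in $\{1,\dots,K\}$.
2. Draw $U,V\sim\nu$ independently. Discard a uniformly random set of $U$ cells, and let $\mathcal E$ be the remaining ensemble.
3. If $V\ge\tau(\mathcal E)$, return $\perp$.
4. Otherwise, return independent labels $y_i\sim P_{n_i(\mathcal E)}$ for $i=1,\dots,L$.

Nothing else is released.

## 4 Comparison with TabPATE

**Parameters.** Let $M=2$, and take TabPATE's parameters $K,L,\sigma,\alpha,r,\beta$. For $\omega>0$ and $\gamma>1$, set

$$\eta=\frac{3(u+\alpha+\gamma)}{\min\{K,\sigma\}},\qquad \tilde\sigma=\frac{\sigma}{1+\eta},\qquad \rho=e^{4\eta}\,\frac{r}{4\alpha}.\tag{3}$$

Write $\tilde s=\sqrt2\tilde\sigma$ and $I(x)=\phi(x)^2/(\Phi(x)\Phi(-x))$. A histogram with gap $d$ receives the charge

$$g(d)=\frac{I(x_d)}{2\tilde s^2}\exp\Big(\frac{\gamma}{\tilde s}\Big(2+x_d+\frac2{\tilde s}\Big)\Big),\qquad x_d=\frac{[\,|d|-1\,]_+}{\tilde s}.\tag{4}$$

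The test then needs $O(Lu)$ evaluations of $g$.

**Theorem 1 (Certified binary GNMax at one quarter of the cost)** *Suppose $\eta\le1/2$. DropPATE with parameters (3) and (4) satisfies:*

*(i) It is $(\rho^\star,\beta)$-private, where*
$$\rho^\star=e^{4\eta}\,\frac r{4\alpha}+\frac1{\omega^2}.$$

*Moreover, for every nonempty table, conditionally on any partition in step 1 for which $f_\alpha\le r$:*

*(ii) It releases all $L$ labels with probability one.*

*(iii) Whenever $d_i\ne0$, we have $\Pr[y_i=\operatorname{sign}d_i]\ge\Phi(|d_i|/s)$. Whenever $d_i=0$, the label $y_i$ is uniform.*

Here $f_\alpha$ and $d_i$ refer to all $K$ teachers and to TabPATE's noise $\sigma$. By (ii), DropPATE always releases on a nonempty partitioned table on which TabPATE releases with probability above $\beta$.

**Corollary 1 (Half the label cost)** *Fix $\alpha\ge2$, $r>0$, $\beta\in(0,1)$ and $0<\delta_{\rm lab}\le1/\alpha$. Put $m=\min\{K,\sigma\}$, $\omega=m^{1/3}$ and $\gamma=2\alpha$. Then $\alpha\rho^\star=r/4+O(m^{-2/3})$. For all $m\ge m_0(\alpha,r,\beta)$ and all $L$, DropPATE satisfies (ii), (iii) and*

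$$(\varepsilon_{\rm lab}/2,\ \delta_{\rm lab}+\beta)\text{-DP}.$$

**Optimality.** Call a mechanism *faithful* if it satisfies (ii) and (iii). It may choose its partition in any way, inspect the whole table, and correlate its labels.

**Theorem 2 (Lower bounds)** *Fix $\alpha>1$, $\gamma\ge2$, $r>0$ and an infinite record space. Let $\sigma\to\infty$, with $K$ arbitrary and $\beta=o(\sigma^{-4})$.*

*(a) There are teachers and query sequences for which every faithful $(\rho,\beta)$-private mechanism has $\liminf\rho\ge r/(4\alpha)$.*

*(b) For any fixed maps from records to cells, there are teachers and query sequences for which every faithful $(\rho,\beta)$-private mechanism using those maps has*
$$\liminf\rho\ge\big(1-C\sqrt{r/\alpha}\big)\,r/\alpha,$$
*where $C$ is an absolute constant.*

With $K\ge\sigma$, $\beta=\sigma^{-5}$ and $\omega=\sigma^{1/3}$, Theorem 1 attains the bound in (a). Part (b) shows that, for small $r$, no better test or accountant can reach Theorem 1 while keeping TabPATE's fixed map.

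**Small ensembles.** The condition $\eta\le1/2$ fails at $K=300$ and $\sigma=60$, the setting of Figure 8 in Anonymous (2027). Dropping teachers still helps there, even without a test. At $(1,10^{-5})$-DP, the standard bound allows about 110 labels. TabPATE reports $1.61$ times as many at tied votes, and more at larger margins, before any certification cost.

Take $\omega=10$ and $\Phi^{-1}(1-\beta/2)=4.7$, so $u=96$ and $\beta/2<1.4\cdot10^{-6}$. On average $252.5$ teachers remain, and $\tilde\sigma=50$ is below $0.2$ times this number. Corollary 2 gives a total cost of $0.03$ for $L=250$. Since $18\cdot0.03+\kappa_{18}(8.6\cdot10^{-6})<1$, these 250 labels are $(1,10^{-5})$-DP on every table. This example matches the ratio of noise to teachers on average and does not assert (iii).

## 5 Conclusions

We showed that a secret partition and a few discarded teachers turn one added record into one added vote. For large ensembles and noise scales, this halves TabPATE's label cost and absorbs the cost of its test, while preserving the accuracy of each label. The gain relies on add/remove adjacency, and the joint law of the labels differs from TabPATE's. Our lower bounds are worst-case statements under concentrated privacy, witnessed by very small tables. They do not establish optimality on each table or at a single pair $(\varepsilon,\delta)$.

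# A Privacy Analysis of DropPATE

## A.1 From One Record to One Teacher

The relation $\approx_{\rho,\beta}$ is symmetric and is preserved by post-processing. It also survives increasing $\beta$, since mass can be moved out of the main parts. We need the following form of composition.

**Lemma 1 (Composition)** *Let $X\approx_{\rho_1,\beta_1}X'$ be finitely supported random variables. Suppose the distributions $A_x,A'_x$ satisfy $A_x\approx_{\rho_2,\beta_2}A'_x$ for every $x$ in both supports, and $\beta_1+\beta_2<1$. Then the mixtures satisfy $A_X\approx_{\rho_1+\rho_2,\,\beta_1+\beta_2}A'_{X'}$.*

*Proof:* The main parts $p,q$ of $X,X'$ have finite divergences in both directions. They therefore share a support, which lies in the supports of both $X$ and $X'$. Draw $x$ from $p$ and then an output from the main part of $A_x$, and do likewise with $q$ and $A'_x$. The resulting laws are components of $A_X$ and $A'_{X'}$ of weight $(1-\beta_1)(1-\beta_2)\ge1-\beta_1-\beta_2$. Rényi bounds add under adaptive composition (Mironov, 2017, Prop. 1), so both divergences are at most $\lambda(\rho_1+\rho_2)$. □

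The next lemma bounds the cost of hiding a unit shift with $\nu$.

**Lemma 2 (Bounded noise)** *If $U\sim\nu$, then $U\approx_{1/(2\omega^2),\,\beta/2}U+1$.*

*Proof:* By post-processing, it suffices to treat the conditioned Gaussian $X$. The events $\{X<1\}$ and $\{X\ge u-1\}$ are disjoint and equally likely. For a standard normal $Z$, their total probability is

$$\Pr\big[\omega|Z|\ge u/2-1\ \big|\ \omega|Z|\le u/2\big]\le\Pr[\omega|Z|\ge u/2-1]\le\beta .$$

Take as main parts the law of $X$ given $X\ge1$ and the law of $X+1$ given $X<u-1$. Let $p$ be the density of $\mathcal N(u/2,\omega^2)$ and put $T=\int_1^u p$. The main parts have densities $p(x)/T$ and $p(x-1)/T$ on $[1,u)$. Completing the square gives

$$\frac1T\int_1^u p(x)^\lambda p(x-1)^{1-\lambda}\,dx=e^{\lambda(\lambda-1)/(2\omega^2)}\cdot\frac1T\int_1^u p(x+\lambda-1)\,dx .$$

The interval $[1,u)$ is centered to the right of the mode, so shifting it further right lowers its mass. The last factor is thus at most one. The reflection $x\mapsto u+1-x$ swaps the two densities and gives the other direction. □

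The following coupling is the source of the improvement. Let $\mathcal E_k(D)$ be the multiset of the first $k$ cells after step 1 is run on $D$. The cells are exchangeable, so the ensemble of Algorithm 1 has the law of $\mathcal E_{K-U}(D)$.

**Lemma 3 (One record is one teacher)** *Let $D'=D\uplus\{z\}$ and $0\le k<K$. There are a random ensemble $\mathcal E$ and a random cell $C$ such that $\mathcal E$ has the law of $\mathcal E_k(D)$ and $\mathcal E\uplus\{C\}$ has the law of $\mathcal E_{k+1}(D')$.*

*Proof:* Let $C_1,\dots,C_K$ be the random cells of $D$. Add $z$ to the cell with an independent uniform index $J$ to obtain the cells $C'_1,\dots,C'_K$ of $D'$. Put

$$J^*=\min\{J,k+1\},\qquad C=C'_{J^*},\qquad \mathcal E=\{C_j:j\le k+1,\ j\ne J^*\}.$$

No index used in $\mathcal E$ equals $J$, so $\mathcal E\uplus\{C\}=\{C'_1,\dots,C'_{k+1}\}$. Given $J$, the ensemble $\mathcal E$ consists of the cells of $D$ at $k$ fixed distinct indices. By exchangeability, it has the law of $\mathcal E_k(D)$. □

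**Theorem 3 (Reduction to adding a teacher)** *Let $u\le K$. Let $\mathcal R$ be a randomized map on ensembles with $\mathcal R(\mathcal E)\approx_{\rho,\beta'}\mathcal R(\mathcal E\uplus\{C\})$ for all $\mathcal E$ and $C$, where $\beta'+\beta/2<1$. Then $D\mapsto\mathcal R(\mathcal E_{K-U}(D))$ is $\big(\rho+\frac1{2\omega^2},\ \beta'+\frac\beta2\big)$-private.*

*Proof:* Let $D'=D\uplus\{z\}$. Let $A_k$ and $A'_k$ be the laws of $\mathcal R(\mathcal E_k(D))$ and $\mathcal R(\mathcal E_{k+1}(D'))$. For $0\le k<K$, apply Lemma 1 with $X=X'=(\mathcal E,C)$ from Lemma 3. This gives $A_k\approx_{\rho,\beta'}A'_k$.

The output laws on $D$ and $D'$ are $A_{K-U}$ and $A'_{K-U-1}$. By Lemma 2, $K-U\approx_{1/(2\omega^2),\beta/2}K-U-1$, and every value common to the two supports lies in $\{0,\dots,K-1\}$. A second application of Lemma 1 proves the claim. □

This already lowers the standard per-query cost of GNMax by the factor $2M/(M-1)$.

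**Corollary 2 (Adaptive queries without a test)** *Answering $L$ adaptively chosen $M$-class queries by GNMax with noise $\tilde\sigma$ on $\mathcal E_{K-U}(D)$ is $\big(\frac{L(1-1/M)}{2\tilde\sigma^2}+\frac1{2\omega^2},\ \frac\beta2\big)$-private for every $\gamma$.*

*Proof:* Subtracting the mean count from every count does not change the argmax. One added vote moves this centered histogram by squared Euclidean distance $1-1/M$. The Gaussian mechanism therefore has order-$\lambda$ cost at most $\lambda(1-1/M)/(2\tilde\sigma^2)$ (Mironov, 2017). Compose over the queries, and apply Theorem 3 with $\mathcal R$ the transcript of the interaction with a fixed analyst. □

## A.2 A Distance Test for the Data-Dependent Cost

**Theorem 4 (Certified release for any number of classes)** *For every $M$, $L$, $\tilde\sigma$, $\rho$, charge $g$ and $K\ge u$, Algorithm 1 is $(\rho+1/\omega^2,\ \beta)$-private.*

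*Proof:* Let $\mathcal R$ be steps 3 and 4, including the draw of $V$, and let $\mathcal E'=\mathcal E\uplus\{C\}$. Each histogram moves by at most one in $\ell_1$. Hence $G_k(\mathcal E')\le G_{k+1}(\mathcal E)$, and likewise with the ensembles swapped. Since $G_k$ is nondecreasing in $k$, it follows that $|\tau(\mathcal E)-\tau(\mathcal E')|\le1$.

By Lemma 2, $X=V-\tau(\mathcal E)$ and $X'=V-\tau(\mathcal E')$ satisfy $X\approx_{1/(2\omega^2),\beta/2}X'$. Consider a value $x$ in both supports. If $x\ge0$, both outputs are $\perp$. If $x<0$, then $\tau(\mathcal E)\ge1$ because $V\ge0$, so $G_0(\mathcal E)\le\rho$. The labels are independent, so in this case their joint laws are related by $\approx_{\rho,0}$.

Lemma 1 gives $\mathcal R(\mathcal E)\approx_{\rho+1/(2\omega^2),\,\beta/2}\mathcal R(\mathcal E')$. Theorem 3 completes the proof. □

# B Cost and Accuracy in the Binary Case

## B.1 The Divergence of One Label

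We first control $I$, the Fisher information of one label, and relate it to the exact divergence.

**Lemma 4 (Bernoulli divergence at every margin)** *The function $I$ is even, and $-2x\le(\log I)'(x)\le-x/3$ for $x\ge0$. For all $\lambda>1$ and $x\ne x'$, there is $\xi$ between $x$ and $x'$ with*

$$\left|\log\frac{h_\lambda(\Phi(x),\Phi(x'))}{\frac\lambda2(x-x')^2I(\xi)}\right|\le\lambda|x-x'|\,(2+|\xi|).\tag{5}$$

*Proof:* Let $H(x)=\phi(x)/\Phi(-x)$, so that $H'=H(H-x)$ and $H'(0)=2/\pi$. Sampford (1953) proves that $0<H'<1$ and that $H'$ is increasing on $\mathbb R$. Since $I(x)=H(x)H(-x)$,

$$(\log I)''(x)=H'(x)+H'(-x)-2\in[-2,\ 2/\pi-1]\subset[-2,-1/3].$$

Integrating from zero proves the first claim.

Let $\ell(x)=\log(\Phi(x)/\Phi(-x))$. Then $0<\ell'(x)=H(x)+H(-x)\le2+|x|$. Choose $\xi$ between $x$ and $x'$ with $\Delta:=\ell(x)-\ell(x')=\ell'(\xi)(x-x')$. With $\psi(t)=\log(1+e^t)$ and $b=\ell(x')$,

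$$(\lambda-1)h_\lambda=\psi(b+\lambda\Delta)-\lambda\psi(b+\Delta)+(\lambda-1)\psi(b)=\frac{\lambda(\lambda-1)}2\Delta^2\psi''(\zeta)$$

for some $\zeta$ between $b$ and $b+\lambda\Delta$, by the mean value theorem for second divided differences. The point $\ell(\xi)$ lies in the same interval, and $|(\log\psi'')'|\le1$. Thus $\psi''(\zeta)$ is within a factor $e^{\lambda|\Delta|}$ of $\psi''(\ell(\xi))=\Phi(\xi)\Phi(-\xi)$. Finally, $\ell'(\xi)^2\Phi(\xi)\Phi(-\xi)=I(\xi)$, which gives (5). □

Between $d/\tilde s$ and $(d\pm1)/\tilde s$ we have $x_d\le|\xi|\le x_d+2/\tilde s$. Lemma 4 therefore shows that (4) is a charge.

## B.2 Comparison at Every Vote Gap

In this subsection, $\eta\le1/2$, $\theta=1+\eta$ and $w=u+\alpha+\gamma$. Since $w\ge5$, Eq. (3) gives

$$\theta\le\frac32,\qquad \frac wK\le\frac\eta3,\qquad \frac ws\le\frac{\eta}{3\sqrt2},\qquad s\ge42 .\tag{6}$$

Dropping teachers and taking windows can both move a gap toward zero. The next lemma shows that the slightly smaller noise $\tilde\sigma$ offsets this at every margin. This is why Theorem 1 does not depend on $L$.

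**Lemma 5 (Uniform charge comparison)** *For integers $d,\tilde d$ with $|\tilde d-d|\le2u-2$, for $t=\pm2$, and for either direction $o$,*

$$g(\tilde d)\le\frac{e^{4\eta}}{4\alpha}\,c_{\alpha,o}(d,t).$$

*Proof:* Put $v=[\,|\tilde d|-1]_+/s$ and $b=(2u+1)/s$. Then $(|d|+2)/s\le v+b$. Lemma 4 and Eq. (4) give

$$c_{\alpha,o}(d,t)\ge\frac{2\alpha}{s^2}I(v+b)\,e^{-2\alpha(2+v+b)/s},\qquad g(\tilde d)=\frac{\theta^2}{2s^2}I(\theta v)\,e^{\gamma\theta(2+\theta v+2\theta/s)/s}.$$

The bounds on $(\log I)'$ give

$$\log\frac{I(\theta v)}{I(v)}\le-\frac{(\theta^2-1)v^2}{6}\le-\frac{\eta v^2}3,\qquad \log\frac{I(v)}{I(v+b)}\le2bv+b^2 .$$

Therefore

$$\log\frac{4\alpha\,g(\tilde d)}{c_{\alpha,o}(d,t)}\le2\eta-\frac{\eta v^2}{3}+Bv+A,$$

where

$$B=\frac{4u+2+\gamma\theta^2+2\alpha}{s},\qquad A=b^2+\frac{\gamma\theta(2+2\theta/s)+2\alpha(2+b)}{s}.$$

By (6), $B\le4w/s$, so $B^2\le8\eta^2/9$. Hence $Bv-\eta v^2/3\le3B^2/(4\eta)\le2\eta/3$. Also, $b\le2w/s\le\sqrt2\eta/3<1/4$. This gives $A\le\eta/9+4.5\,w/s\le4\eta/3$. The total is at most $4\eta$. □

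The smaller noise also restores the accuracy lost by dropping teachers.

**Lemma 6 (Label accuracy)** *Let $K$ votes in $\{-1,0,1\}$ have sum $d\ge1$. Discard a uniformly random set of $k\le u-1$ votes, and let $S$ be the sum of the others. Then $\mathbb E\,\Phi(\theta S/s)\ge\Phi(d/s)$.*

*Proof:* If $\eta d\ge\theta k$, then $\theta S\ge\theta(d-k)\ge d$ always, and we are done.

Otherwise, $k\ge1$. Put $x=d/s$, $Y=\theta S/s$ and $b=\theta k/s$. Then $\eta x<b\le\eta/\sqrt8$ by (6), so $x<1/\sqrt8$ and $|Y-x|\le\eta x+b\le2b$. The mean and variance formulas for sampling without replacement give

$$\mathbb E(Y-x)=x\Big(\eta-\frac{\theta k}K\Big)\in\Big[\frac{\eta x}2,\ \eta x\Big],\qquad \operatorname{Var}Y\le\frac{\theta^2k}{s^2}.$$

Between $x$ and $Y$ we have $|\Phi''|\le\phi(0)(x+2b)$. Taylor's theorem yields

$$\mathbb E\,\Phi(Y)-\Phi(x)\ge\phi(x)\frac{\eta x}2-\frac{\phi(0)}2(x+2b)\Big(\eta^2x^2+\frac{\theta^2k}{s^2}\Big).$$

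We have $x+2b\le1$. Since $1/s\le x$, we also have $x+2b\le3\theta kx$. The subtracted term is thus at most

$$\frac{\phi(0)}2\big(\eta^2x^2+3\theta xb^2\big)\le\frac{\phi(0)}2\,\eta^2x\Big(\frac1{\sqrt8}+\frac9{16}\Big)\le\frac{\phi(0)\,\eta x}4 .$$

The first term is at least $e^{-1/16}\phi(0)\eta x/2$, which is larger. □

## B.3 The Certified Release

*Proof of Theorem 1:* Eq. (6) gives $u\le K$, and (4) is a charge. Theorem 4 therefore proves (i).

For (ii), fix a partition with $f_\alpha\le r$ and a nonempty cell $j$. Then $-2a_{ij}\in\mathcal A_{ij}\cap\{-2,2\}$ for every $i$. Discarding cells moves each gap by at most $u-1$, and the window in $G_{u-1}$ moves it by at most another $u-1$. Whichever cells are discarded, Lemma 5 and Eq. (2) give

$$G_{u-1}(\mathcal E)\le\frac{e^{4\eta}}{4\alpha}\sum_{i=1}^Lc_{\alpha,\to}(d_i,-2a_{ij})\le\frac{e^{4\eta}}{4\alpha}f_\alpha\le\rho .$$

Hence $\tau(\mathcal E)=u>V$, and the labels are released.

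For (iii), release is certain, so given $U$ the discarded set is still uniform. If $d_i\ne0$, apply Lemma 6, negating all votes when $d_i<0$, and average over $U$. If $d_i=0$, the retained gap is symmetric about zero, so the label is uniform. □

*Proof of Corollary 1:* We have $u=O(m^{1/3})$ and $\eta=O(m^{-2/3})$. Thus $\alpha\rho^\star=r/4+O(m^{-2/3})$, with constants depending only on $\alpha,r,\beta$. Put $\Lambda=\log(1/(\alpha\delta_{\rm lab}))\ge0$. At $\delta=\delta_{\rm lab}$,

$$\kappa_{2\alpha}-\frac{\kappa_\alpha}2=\frac12\log\Big(1+\frac1{4\alpha(\alpha-1)}\Big)+\frac{\Lambda-\log2}{2\alpha-1}-\frac\Lambda{2\alpha-2}\le\frac1{8\alpha}-\frac{\log2}{2\alpha}\le-\frac1{5\alpha}.$$

For large $m$, we have $\eta\le1/2$ and $2\alpha\rho^\star\le r/2+1/(5\alpha)$. Then $2\alpha\rho^\star+\kappa_{2\alpha}\le(r+\kappa_\alpha)/2$, and (1) gives the claim. □

# C Lower Bounds

*Proof of Theorem 2:* Suppose exactly one cell is nonempty, so all $|d_i|=1$. By Lemma 4 and $I\le I(0)=2/\pi$, every summand in (2) is at most

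$$\bar c=\frac{4\alpha}{\pi s^2}\,e^{2\alpha(2+3/s)/s}.$$

Take $L=\lfloor r/\bar c\rfloor$ distinct queries, so that every such table has $f_\alpha\le r$. Then $L=O(\sigma^2)$ and $\beta L^2\to0$. Put $\mu=\sqrt L\,(2\Phi(1/s)-1)$, so that $\mu^2\to r/(2\alpha)$.

Choose distinct records $z_a$ for $a\in\{-1,1\}^L$, and let the teacher's votes on the cell $\{z_a\}$ be $a$. Let $Q$ be the output law on the empty table and $P_a$ the output law on $\{z_a\}$. Define $Z_a(y)=\langle a,y\rangle/\sqrt L$ and $Z_a(\perp)=0$. Then $|Z_a|\le\sqrt L$, and faithfulness gives $\mathbb E_{P_a}Z_a\ge\mu$.

**Part (a).** Let $P_a^1,Q_a^1$ be the main parts of $P_a\approx_{\rho,\beta}Q$. Letting $\lambda\downarrow1$ gives $\mathrm{KL}(P_a^1\|Q_a^1)\le\rho$. We also have $\mathbb E_{P_a^1}Z_a\ge\mu-2\beta\sqrt L$ and $Q_a^1\le Q/(1-\beta)$. The variational inequality $\mathrm{KL}(p\|q)\ge\mathbb E_pF-\log\mathbb E_qe^F$, with $F=\mu Z_a$, yields

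$$\rho\ge\mu(\mu-2\beta\sqrt L)+\log(1-\beta)-\log\mathbb E_Qe^{\mu Z_a}.$$

For uniform $a$ and any fixed output, $\mathbb E_ae^{\mu Z_a}\le\cosh(\mu/\sqrt L)^L\le e^{\mu^2/2}$. Averaging over $a$ and applying Jensen's inequality gives $\rho\ge\mu^2/2-o(1)$, which proves (a).

**Part (b).** A fixed map sends infinitely many records to some cell. Choose the records $z_a$ and one more record $z_*$ among them. Let the teacher's votes on $\{z_a,z_*\}$ be $-a$, and let $P'_a$ be the output law on that table. Then $\mathbb E_{P'_a}Z_a\le-\mu$ and $P'_a\approx_{\rho,\beta}P_a$.

Pass to a subsequence on which $\rho$ tends to its lower limit $\rho_0$. Taking $C\ge1$, we may assume $\rho_0\le r/\alpha\le1$.

We first bound second moments. If $p\approx_{\rho,\beta}q$, the $\chi^2$ divergence between the main parts is at most $e^{2\rho}-1$, because $\gamma\ge2$. For $F\ge0$, Cauchy–Schwarz then gives

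$$\mathbb E_pF\le\mathbb E_qF+\sqrt{(e^{2\rho}-1)\,\mathbb E_qF^2}+\beta\max F.\tag{7}$$

By Jensen's inequality, (7) remains valid when every expectation also averages over uniform $a$. Under $Q$, the averaged second, fourth and eighth moments of $Z_a$ are at most $1$, $3$ and $105$, as for any normalized Rademacher sum.

Apply (7) to $(P_a,Q)$ with $F=Z_a^2$ and $F=Z_a^4$. Then apply it to $(P'_a,P_a)$ with $F=Z_a^2$. Since $\beta L^2\to0$, there is an absolute constant $C$ with

$$\mathbb E_a\big[\mathbb E_{P_a}Z_a^2+\mathbb E_{P'_a}Z_a^2\big]\le2(1+C\sqrt{\rho_0})+o(1).$$

Next, let $\Delta(p,q)=\sum_y(p(y)-q(y))^2/(p(y)+q(y))$. The scalar inequality $(x-x')\log(x/x')\ge2(x-x')^2/(x+x')$ shows that $2\Delta$ is at most the sum of the two KL divergences. Since $\Delta$ is jointly convex and at most $2$, we obtain $\Delta(P_a,P'_a)\le\rho+2\beta$. By Cauchy–Schwarz,

$$4\mu^2\le\big(\mathbb E_{P_a}Z_a-\mathbb E_{P'_a}Z_a\big)^2\le(\rho+2\beta)\big(\mathbb E_{P_a}Z_a^2+\mathbb E_{P'_a}Z_a^2\big).$$

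Averaging over $a$ and taking limits gives $r/\alpha\le\rho_0(1+C\sqrt{\rho_0})$. Since $\rho_0\le r/\alpha$, we conclude that $\rho_0\ge(1-C\sqrt{r/\alpha})\,r/\alpha$. □
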